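# A square-root barrier for the RIC–ROC condition with prior support information under randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a $k$-sparse signal comes with a support estimate, at least 50% accurate, which misses $\mu k$ true indices and contains $\nu k$ false ones. Chen and Li proved that the signal can be recovered if $\delta_k+C\theta_{k,k}<1$, with $C$ about $(\mu+\nu)^{1/4}$. We determine how far $C$ can be lowered, for fixed rational $\mu>0$, $\nu\ge0$ and large $k$. With unlimited computation, the optimal constant is $2(\mu+\nu)/(1+\mu+\nu)$. A polynomial-time decoder achieves $6(\sqrt\mu+\nu)$. Our main result is that, under the randomized exponential time hypothesis (ETH), no polynomial-time decoder achieves a constant below $(\sqrt\mu+\nu)/33$. Under this hypothesis, a very accurate prior therefore opens a gap between uniqueness and efficient recovery. The same condition has no such gap in the absence of a prior.

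**Keywords.** Compressed sensing, restricted isometry constant, restricted orthogonality constant, prior support information, computational lower bound

**Mathematics Subject Classification (2020).** 94A12, 68Q17, 90C25

## 1 Introduction

Compressed sensing asks for the reconstruction of a vector $x\in\mathbb R^N$ from $y=Ax$, where $A$ is a known matrix with a nontrivial kernel and $x$ is $k$-sparse, that is, has at most $k$ nonzero entries. Finding a sparsest solution is NP-hard in general [20]. Candès and Tao [7] showed that $l_1$ minimization finds it when the following two constants are small.

**Definition 1.1.** The restricted isometry constant (RIC) $\delta_k$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ for all $k$-sparse $v$.

**Definition 1.2.** For $a+b\le N$, the restricted orthogonality constant (ROC) $\theta_{a,b}$ is the least $\theta\ge0$ such that $|\langle Av,Av'\rangle|\le\theta\|v\|_2\|v'\|_2$ whenever $v$ is $a$-sparse, $v'$ is $b$-sparse and their supports are disjoint.

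Early sufficient conditions include $\delta_k+\theta_{k,k}+\theta_{k,2k}<1$ [7] and $\delta_{2k}+\theta_{k,2k}<1$ [8]. Cai and Zhang [5] proved that $l_1$ minimization succeeds under
$$\delta_k+C\,\theta_{k,k}<1\tag{1.1}$$
with $C=1$. They also showed that, for smaller $C$, two $k$-sparse signals can have the same measurements. For this condition, linear programming is thus as good as exhaustive search.

An estimate $\widetilde T$ of the support is often available. Vaswani and Lu [24] removed $\widetilde T$ from the $l_1$ objective (see also [1]), and Friedlander et al. [11] gave it a weight $\omega\in[0,1]$. Chen and Li [9] extended the theorem of Cai and Zhang to this weighted program. If $\widetilde T$ misses $\mu k$ true indices and contains $\nu k$ false ones, with $\mu+\nu\le1$, they obtain (1.1) with $C=(\mu+\nu)^{1/4}$, up to rounding. Their sharpness statement concerns weighted $l_1$ minimization only, and only parameters for which their constant is at least $1$. It leaves open how small $C$ can become for a good estimate. Later work such as [12] treats conditions on the RIC alone.

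Computational lower bounds are known for several related problems. Zhang, Wainwright and Jordan [25] and Gupte, Vafa and Vaikuntanathan [14] treat sparse regression. Lin, Mirrokni and Woodruff [18] show, under a small-set expansion hypothesis, that the support size needed for efficient sparse least squares grows almost linearly with the restricted condition number. The hardness of finding sparse or nearly sparse vectors in a subspace is studied in [2, 3, 4]. These results are not stated under an RIC–ROC promise, which here must be strong enough to make the solution unique.

In this paper we find the best constant in (1.1), exactly for arbitrary decoders and, assuming randomized ETH, up to an absolute factor for efficient ones. For fixed rational $\mu>0$ and $\nu\ge0$ with $\mu+\nu\le1$, and for large $k$, the picture is as follows.

| Decoder | Constant $C$ in (1.1) |
|---|---|
| Guarantee of Chen and Li | $(\mu+\nu)^{1/4}$ |
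| Best polynomial-time decoder, assuming randomized ETH | between $\frac1{33}(\sqrt\mu+\nu)$ and $6(\sqrt\mu+\nu)$ |
| Best decoder with unlimited time | $2(\mu+\nu)/(1+\mu+\nu)$ |

When $|\widetilde T|=k$ we have $\mu=\nu$, and the three exponents are $1/4$, $1/2$ and $1$. The upper bound in the second row is unconditional and uses weights that depend on the column norms.

The main contribution is the lower bound in that row. We construct matrices whose kernel contains a vector $v$ of bounded norm that keeps squared norm of order $\sqrt\mu$ after any $k$ entries are deleted. Adding a known vector to $v$ cancels all but $k$ entries, at unknown positions, so recovering the signal amounts to finding $v$. The difficulty is to make $v$ hard to find while all kernel directions orthogonal to it stay far from sparse. We achieve this by hiding a subspace in a subset of $\mathbb F_p^{\,n}$ and proving an uncertainty principle whose only exception is the indicator of that subspace.

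Section 2 fixes the model and lists the tools. Section 3 states the results, and Section 4 proves them.

## 2 Preliminaries

We write $v_T$ for $v$ with the entries outside $T$ set to zero, $v_{\max(k)}$ for $v$ restricted to its $k$ largest entries in absolute value, and $v_{-\max(k)}=v-v_{\max(k)}$. The columns of $A$ are $a_1,\dots,a_N$.

Throughout, $\mu>0$ and $\nu\ge0$ are fixed rationals with $\mu<1$ and $\mu+\nu\le1$. The numbers $\mu k$ and $\nu k$ are integers, $N\ge2k$, and $|\widetilde T|=(1-\mu+\nu)k$. Let $\Sigma$ be the set of vectors with at most $(1-\mu)k$ nonzero entries in $\widetilde T$ and at most $\mu k$ outside it. The signals in our lower bounds attain both counts.

In the notation of [9], where $|\widetilde T|=\rho k$ and $\alpha$ is the accuracy, $\mu=1-\alpha\rho$ and $\nu=(1-\alpha)\rho$. The condition $\mu+\nu\le1$ means $\alpha\ge1/2$.

**Definition 2.1.** An *instance* is $(A,\widetilde T,k,y)$ with $y=Ax$ and $x\in\Sigma$. A possibly randomized decoder *achieves* $C\ge0$ if, for all sufficiently large $k$, it returns $x$ with probability at least $2/3$ on every instance satisfying (1.1). Let $C_{\rm all}$ be the infimum of the achievable constants. Let $C_{\rm poly}$ be the corresponding infimum for decoders that take rational data and run in time polynomial in the input length.

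**Hypothesis (randomized ETH).** There is $c>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $t$ clauses in time $O(2^{ct})$.

By the sparsification lemma [16], this is equivalent to the usual formulation in terms of variables. We use the following standard facts.

**Lemma 2.1** ([6], Lemma 1.1). *If $\|g\|_\infty\le\tau$ and $\|g\|_1\le k\tau$, then $g$ is a convex combination of $k$-sparse vectors $g'$ with $\|g'\|_\infty\le\tau$ and $\|g'\|_1=\|g\|_1$.*

**Lemma 2.2** (Plünnecke–Ruzsa; see [22]). *Let $E$ be a finite nonempty subset of an abelian group, and let $jE$ denote its $j$-fold sumset. If $|2E|\le K|E|$, then $|4E|\le K^4|E|$.*

**Lemma 2.3** (Schwartz–Zippel [21]). *A nonzero polynomial of degree at most $3$ has at most $3p^{d-1}$ zeros in $\mathbb F_p^d$.*

**Lemma 2.4** (Singleton and Gilbert–Varshamov; see [19]). *A nonzero linear code of length $R$ and distance at least $\Delta$ has dimension at most $R-\Delta+1$. For fixed $p,\Delta$ and all large $D$, a linear code over $\mathbb F_p$ of length $2D$, dimension $D$ and distance at least $\Delta$ can be constructed greedily in time $p^{O(D)}$.*

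The earlier results, in the noiseless case, read as follows.

**Theorem 2.1** ([5]). *If $\delta_k+\theta_{k,k}<1$, then $l_1$ minimization recovers every $k$-sparse vector.*

**Theorem 2.2** ([9], Theorem 3.1). *Let $1\le a\le k$, $b\ge1$, $0\le\omega\le1$ and*
$$s=\Big\lceil k-a+\omega k+(1-\omega)\max\big\{(\mu+\nu)k,\sqrt{(\mu+\nu)ka}\big\}\Big\rceil .$$
*Weighted $l_1$ minimization recovers $x\in\Sigma$ if $\delta_a+\max\{s/\sqrt{ab},\sqrt{s/a}\}\,\theta_{a,b}<1$.*

Since $s\ge\sqrt{(\mu+\nu)ka}$, the coefficient of $\theta_{a,b}$ is at least $(\mu+\nu)^{1/4}$ for all $a,b,\omega$. Up to rounding, it takes this value at $a=b=k$ and $\omega=0$.

## 3 Main results

We begin with the improved sufficient condition.

**Theorem 3.1.** *Suppose $\sqrt\mu+\nu\le1/2$, and put $\zeta=\dfrac{\sqrt\mu+2\nu}{2(1-\mu)}$. Then $\zeta\le\sqrt\mu+\nu$. Assume that*
$$\delta_k+\frac{5\zeta}{1-\zeta}\,\theta_{k,k}<1,\tag{3.1}$$
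*and choose weights $w_i>0$ with*
$$2\theta_{k,k}\le w_i^2-\|a_i\|_2^2\le3\theta_{k,k}.\tag{3.2}$$
*If $x\in\Sigma$ and $\|y-Ax\|_2\le\varepsilon$, then every solution $\widehat x$ of*
$$\text{minimize }\sum_{i\notin\widetilde T}w_i|v_i|\quad\text{subject to}\quad\|y-Av\|_2\le\varepsilon\tag{3.3}$$
*satisfies*
$$\|\widehat x-x\|_2\le\frac{2\sqrt{1+\zeta}\;\varepsilon}{(\sqrt\ell-\sqrt\zeta)\sqrt{1-\delta_k+2\theta_{k,k}}},\qquad \ell=\frac{1-\delta_k}{1-\delta_k+5\theta_{k,k}}>\zeta .$$
*Moreover, a deterministic polynomial-time decoder, given neither $\delta_k$ nor $\theta_{k,k}$, achieves $5\zeta/(1-\zeta)$.*

**Remark 3.1.** The weights amount to rescaling the columns before solving the program of [24]. Data-dependent rescaling is used for the Lasso, in a different setting, in [17].

The next theorem shows that no efficient decoder improves on the square root.

**Theorem 3.2.** *Assume randomized ETH, and let $\mu\le2^{-10}$. Consider the rational instances in which $A$ is an orthogonal projection with*
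$$\delta_k<1-\frac{\sqrt\mu}{64}.\tag{3.4}$$
*No randomized polynomial-time algorithm returns, with probability at least $2/3$ on every such instance with $k$ sufficiently large, a vector $\widehat x$ satisfying $\|\widehat x-x\|_2\le\|x\|_2/10$.*

**Remark 3.2.** If $A$ is an orthogonal projection and $v\perp v'$, then $\langle Av,Av'\rangle=\langle v,(A-\frac12I)v'\rangle$. Hence $\theta_{a,b}\le1/2$ for all orders, and the matrices in Theorem 3.2 satisfy
$$\delta_a+\frac{\sqrt\mu}{32}\,\theta_{a,b}<1\qquad\text{for all }a\le k\text{ and all }b.\tag{3.5}$$
The lower bound $\sqrt\mu/32$ thus applies to every pair of orders allowed in [9]. We do not claim that it is tight for each pair. It is a worst-case bound and says nothing about random matrices.

Uniqueness holds well beyond this barrier.

**Theorem 3.3.** *Put $L=(1+\mu+\nu)k$ and $C_k=(L-k)/\sqrt{\lfloor L^2/4\rfloor}$. If $\delta_k+C_k\theta_{k,k}<1$, then $A$ is injective on $\Sigma$. There is a rational matrix with $\delta_k+C_k\theta_{k,k}=1$ and $\theta_{k,k}>0$ that maps two distinct rational members of $\Sigma$ to the same vector.*

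**Remark 3.3.** We have $C_k\le2(\mu+\nu)$. If $\mu+\nu\le\sqrt\mu/64$, the data therefore determine $x$ in every instance of Theorem 3.2.

**Corollary 3.1.** *In the setting of Section 2:*

1. *$C_{\rm all}=2(\mu+\nu)/(1+\mu+\nu)$.*
2. *$C_{\rm poly}\le6(\sqrt\mu+\nu)$.*
3. *Under randomized ETH, $C_{\rm poly}\ge(\sqrt\mu+\nu)/33$.*

## 4 Proofs

### Proof of Theorem 3.1

The inequality $\zeta\le\sqrt\mu+\nu$ is equivalent to $\mu(\sqrt\mu+\nu)\le\sqrt\mu/2$, which holds. Write $\lambda=1-\delta_k$ and $\theta=\theta_{k,k}$. Condition (3.1) gives $\lambda>0$ and $\ell>\zeta$.

Let $v$ be $k$-sparse, and let $I$ be a uniformly random set of indices. Then
$$\Big|\|Av\|_2^2-\sum_i\|a_i\|_2^2v_i^2\Big|=4\big|\mathbb E\langle Av_I,Av_{I^c}\rangle\big|\le2\theta\|v\|_2^2 .$$
With $W=\operatorname{diag}(w_i)$, condition (3.2) yields
$$\|Av\|_2^2\le\|Wv\|_2^2\le\|Av\|_2^2+5\theta\|v\|_2^2\le\ell^{-1}\|Av\|_2^2 .$$
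Thus $B=AW^{-1}$ satisfies
$$\ell\|v\|_2^2\le\|Bv\|_2^2\le\|v\|_2^2\quad\text{for all $k$-sparse }v.\tag{4.1}$$

Put $h=W(\widehat x-x)$, and let $c_1\ge c_2\ge\cdots$ be the magnitudes of its entries. Let $U=\operatorname{supp}x\setminus\widetilde T$. Minimality gives $\|h_{(\widetilde T\cup U)^c}\|_1\le\|h_U\|_1$. Since $|U|\le\mu k$ and $|\widetilde T\cup U|\le(1+\nu)k$,
$$\sum_{i>(1+\nu)k}c_i\le\sum_{i\le\mu k}c_i .$$
Set $g=h_{-\max(k)}$, $X=(\sum_{i\le\mu k}c_i^2)^{1/2}$ and $Y=\sqrt{(1-\mu)k}\,c_{k+1}$. Then
$$X^2+Y^2\le\|h_{\max(k)}\|_2^2,\qquad\|g\|_1\le\nu kc_{k+1}+\sqrt{\mu k}\,X.$$
Using $\sqrt\mu,\nu\le1/2$ in the second line, we obtain
$$\|g\|_\infty\|g\|_1\le\frac{\nu}{1-\mu}Y^2+\sqrt{\frac{\mu}{1-\mu}}\,XY\le\zeta(X^2+Y^2),$$
$$\frac{\|g\|_1^2}{k}\le\Big(\mu+\frac{\nu^2}{1-\mu}\Big)(X^2+Y^2)\le\zeta(X^2+Y^2).$$

Apply Lemma 2.1 with $\tau=\max\{\|g\|_\infty,\|g\|_1/k\}$. Each resulting vector has squared norm at most $\tau\|g\|_1$. By (4.1) and convexity, both $\|g\|_2$ and $\|Bg\|_2$ are at most $\sqrt\zeta\,\|h_{\max(k)}\|_2$. Since $\|Bh\|_2\le2\varepsilon$,
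$$\sqrt\ell\,\|h_{\max(k)}\|_2\le2\varepsilon+\sqrt\zeta\,\|h_{\max(k)}\|_2 .$$
The error bound follows from $\|h\|_2^2\le(1+\zeta)\|h_{\max(k)}\|_2^2$ and $w_i^2\ge\lambda+2\theta$.

Now let $\varepsilon=0$, and compute $\gamma=\max_{i\ne j}|\langle a_i,a_j\rangle|$. We have $\gamma\le\theta\le k\gamma$. If $\gamma=0$, then $A$ is injective and we solve $Av=y$.

Otherwise, for each $t=\gamma(1+j/4)$ with $0\le j\le4k$, choose rational weights with $w_i^2-\|a_i\|_2^2\in[2t,2t+\gamma/2]$ and solve the linear program (3.3). Some $t$ lies in $[\theta,\theta+\gamma/4]$. For this $t$, (3.2) holds and the program returns $x$. The first part also shows that $x$ is the only solution of $Av=y$ in $\Sigma$. We may therefore output any computed solution that lies in $\Sigma$. ∎

### Proof of Theorem 3.2

We need some notation and three lemmas.

Let $p\ge5$ be prime, $\mathbb F=\mathbb F_p$, and $Z=Z_0\times\dots\times Z_R$, where each block $Z_j$ is a coordinate space over $\mathbb F$. Write $\dim Z=d+d'$. A real function on $Z$ is *invariant* if it is unchanged when any one block of its argument is multiplied by a nonzero scalar. A *cone* is a set whose indicator is invariant. A subspace is a cone exactly when it is a *product subspace* $H_0\times\dots\times H_R$.

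Call $\xi,z\in Z$ *incident* if $\langle\xi_j,z_j\rangle=0$ for every $j$. Define the real symmetric matrix
$$\mathcal F(\xi,z)=|Z|^{-1/2}\prod_{j=0}^R\chi(\langle\xi_j,z_j\rangle),\qquad \chi(0)=1,\quad\chi(t)=-\frac1{p-1}\ \ (t\ne0).$$
This is the unitary Fourier matrix of $Z$ composed with averaging over block scalings. Hence $\|\mathcal F\|\le1$. For invariant $f$, the function $\widehat f=\mathcal Ff$ is invariant and has the same norm as $f$.

Entries of $\mathcal F$ at incident pairs equal $|Z|^{-1/2}$. All other entries have magnitude at most $|Z|^{-1/2}/(p-1)$. For a product subspace $\Lambda$,
$$\mathcal F\mathbf 1_\Lambda=|\Lambda||Z|^{-1/2}\mathbf 1_{\Lambda^\perp}.$$

We say that a cone $\Omega$ *hides* a $d$-dimensional product subspace $\Lambda$ if $\Lambda\subseteq\Omega$ and
$$|H\cap\Omega|\le3p^{d-1}\quad\text{for every other $d$-dimensional product subspace }H.$$

Subgroup indicators are the extremal functions in the uncertainty principle of Donoho and Stark [10]. The first two lemmas give a robust converse suited to our purpose. The first uses dependent random choice, as in Gowers's proof of the Balog–Szemerédi theorem [13], followed by a pigeonhole argument of sum–product type.

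**Lemma 4.1.** *For $\Gamma\ge1$ and $0<\epsilon\le1$ there are $c>0$ and $p_0$, depending only on $\Gamma$ and $\epsilon$, with the following property. Let $p\ge p_0$, and let $S,S'$ be cones with $|S|\le\Gamma p^d$ and $|S'|\le\Gamma p^{d'}$. If $S'\times S$ contains at least $\epsilon|Z|$ incident pairs, then $|H\cap S|\ge cp^d$ for some $d$-dimensional product subspace $H$.*

*Proof.* Implied constants depend only on $\Gamma$ and $\epsilon$. We have $|S|\ge\epsilon p^d/\Gamma$ and $|S'|\ge\epsilon p^{d'}/\Gamma$. At least a fraction $\beta=\epsilon/\Gamma^2$ of the pairs in $S'\times S$ are incident.

Put $\eta=\beta^2/16$. Let $G$ be the set of $z\in Z$ incident with at least $\eta|S'|$ points of $S'$. For large $p$ and $z\in G$,
$$(\mathcal F\mathbf 1_{S'})(z)\ge\tfrac12\eta|S'||Z|^{-1/2}.$$
Since $\|\mathcal F\|\le1$, it follows that $|G|\le4|Z|/(\eta^2|S'|)=O(p^d)$.

Call $(z,z')\in S\times S$ *bad* if fewer than $\eta|S'|$ points of $S'$ are incident with both. If the pair is not bad, then $z-z'\in G$. Choose $\xi\in S'$ uniformly, and let $B$ be the set of points of $S$ incident with $\xi$. Then
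$$\mathbb E\big[\,|B|^2-8\,\#\{\text{bad pairs in }B\times B\}\big]\ge(\beta^2-8\eta)|S|^2=\tfrac12\beta^2|S|^2 .$$
Fix $\xi$ for which $|B|\ge\beta|S|/2$ and at most $|B|^2/8$ pairs in $B\times B$ are bad.

Let $E$ consist of the points of $B$ with at most $|B|/4$ bad partners in $B$. Then $|E|\ge|B|/2\ge cp^d$ for some $c=c(\Gamma,\epsilon)>0$. Incidence is unaffected by block scalings, so $E$ is a cone. In particular $E=-E$.

For $z,z'\in E$, at least $|B|/2$ points $b\in B$ satisfy both $z-b\in G$ and $z'-b\in G$. The identity $z-z'=(z-b)-(z'-b)$ then gives
$$|2E|=|E-E|\le2|G|^2/|B|\le K|E|,\qquad K=O(1).$$

Suppose $p-1>K^4$, and take $z\in3E$. The $p-1$ translates $tz+E$, $t\in\mathbb F\setminus\{0\}$, lie in $4E$. By Lemma 2.2 two of them meet. A nonzero multiple of $z$ therefore lies in the cone $2E$, and so does $z$.

Thus $3E\subseteq2E$, and consequently $4E\subseteq2E$. The cone $H=2E$ is closed under addition, so it is a product subspace. It contains $E$, because $0\in2E$ implies $E\subseteq3E$. Finally, $cp^d\le|H|\le K\Gamma p^d$ forces $\dim H=d$ for large $p$. ∎

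**Lemma 4.2.** *For every integer $\Gamma\ge1$ there is $p_1(\Gamma)$ with the following property. Let $p\ge p_1(\Gamma)$, and let $\Omega$ hide $\Lambda$. Every invariant function $g$ supported in $\Omega$ and orthogonal to $\mathbf 1_\Lambda$ satisfies*
$$\|g_{-\max(\Gamma p^d)}\|_2^2+\|\widehat g_{-\max(\Gamma p^{d'})}\|_2^2\ge0.9\,\|g\|_2^2 .$$

*Proof.* Normalize $\|g\|_2=1$, and put $\Gamma'=40\Gamma$. Define the cones
$$S=\{z:g(z)^2>1/(\Gamma'p^d)\},\qquad S'=\{\xi:\widehat g(\xi)^2>1/(\Gamma'p^{d'})\}.$$
Their sizes are at most $\Gamma'p^d$ and $\Gamma'p^{d'}$. With $\Theta=\|g_S\|_2^2+\|\widehat g_{S'}\|_2^2$, the left side of the claimed inequality is at least $2-\Theta-2/40$. It suffices to prove $\Theta\le1.05$.

Let
$$\mathcal M=\mathcal F\big(I-p^{-d}\mathbf 1_\Lambda\mathbf 1_\Lambda^T\big)=\mathcal F-|Z|^{-1/2}\mathbf 1_{\Lambda^\perp}\mathbf 1_\Lambda^T .$$
Then $\|\mathcal M\|\le1$ and $\mathcal Mg=\widehat g$. The matrix $\mathcal M$ vanishes on $\Lambda^\perp\times\Lambda$ and agrees with $\mathcal F$ elsewhere. We count the remaining incident pairs $(\xi,z)\in S'\times S$.

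* Fewer than $|Z|/800$ have $z\notin\Lambda$, if $p$ is large. Otherwise Lemma 4.1, applied to $S\setminus\Lambda$ and $S'$, gives a $d$-dimensional product subspace $H\ne\Lambda$ with $|H\cap\Omega|\ge cp^d>3p^{d-1}$.
* At most $|S'|p^{d-1}\le\Gamma'|Z|/p$ have $z\in\Lambda$ and $\xi\notin\Lambda^\perp$.

The squared Frobenius norm of the $S'\times S$ submatrix of $\mathcal M$ is therefore at most
$$\frac1{800}+\frac{\Gamma'}p+\frac{\Gamma'^2}{(p-1)^2}\le\frac1{400}$$
for large $p$. Since $\Theta=\langle g,\,g_S+\mathcal M^T\widehat g_{S'}\rangle$,
$$\Theta^2\le\|g_S+\mathcal M^T\widehat g_{S'}\|_2^2\le\Theta+\tfrac2{20}\|g_S\|_2\|\widehat g_{S'}\|_2\le1.05\,\Theta .\qquad∎$$

The third lemma hides the solution of a Boolean problem in a space of much smaller dimension. Its first step adapts the vector-valued variables and auxiliary products of Guruswami, Lin, Ren, Sun and Wu [15].

**Lemma 4.3.** *Fix $p$ and an integer $r\ge1$. Given a consistent linear system over $\mathbb F$ in $t\ge t_0(p,r)$ unknowns, with at most $t$ equations, one can construct $Z$, a cone $\Omega\subseteq Z$ and a splitting of coordinates $Z=\mathbb F^d\times\mathbb F^{d'}$ with the following properties.*

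1. *The integers $d,d'$ are even, and $d+d'\le20t/r+O_r(1)$.*
2. *The construction takes time $|Z|^{O(1)}$, with an absolute exponent.*
3. *If the system has exactly one solution in $\{0,1\}^t$, then $\Omega$ hides a subspace $\Lambda$. This subspace is the graph of a linear map $\mathbb F^d\to\mathbb F^{d'}$ whose matrix displays the solution in known positions.*

*Proof.* **Step 1: closure conditions.** We choose an integer $M\ge t/r$ below. After adding unknowns forced to be zero, and trivial equations, the problem is to find $w_1,\dots,w_r\in\mathbb F^M$ with
$$\sum_{j=1}^rE_{ij}w_j=f_i\quad(1\le i\le r),\qquad \operatorname{sq}(w_j)=w_j\quad(1\le j\le r).\tag{4.2}$$
Here the $E_{ij}$ are $M\times M$ matrices, and $\operatorname{sq}$ squares each coordinate.

Let $\Phi$ range over the $r^2+2$ labelled maps $E_{ij}$, $\operatorname{id}$ and $\operatorname{sq}$. Let $\mathcal I$ be the set of pairs $(\Phi,\mathfrak m)$, where $\mathfrak m$ is a monomial in $s_1,\dots,s_r$, of degree $2$ for $\operatorname{sq}$ and of degree $1$ otherwise. The number $m_0=r+|\mathcal I|$ depends only on $r$. Take $M$ to be the least multiple of $m_0$ with $rM\ge t$.

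Write the points of $\mathbb F^{m_0}\times\mathbb F^{2M}$ as $(s,s';q,q')\in\mathbb F^r\times\mathbb F^{\mathcal I}\times\mathbb F^M\times\mathbb F^M$. Let $e_{\Phi,\mathfrak m}$ be the standard basis of $\mathbb F^{\mathcal I}$. Consider the maps that send such a point to

* (a) $(s,0;q,0)$;
* (b) $\big(0,\sum_{\mathfrak m}\mathfrak m(s)e_{\Phi,\mathfrak m};\,0,\Phi(q)\big)$, one map for each $\Phi$;
* (c) the constants $\big(0,\sum_je_{E_{ij},s_j};\,0,f_i\big)$ and $\big(0,e_{\operatorname{sq},s_j^2}-e_{\operatorname{id},s_j};\,0,0\big)$.

Let $\tau\in\mathbb F^{2M\times m_0}$. Its graph is closed under (a) exactly when $\tau$ is block diagonal. In that case, call the columns of its first block $w_1,\dots,w_r$. Closure under (b) says that column $(\Phi,\mathfrak m)$ of the second block is the coefficient of $\mathfrak m$ in $\Phi(\sum_js_jw_j)$. Given this, closure under (c) is (4.2). Closed graphs therefore correspond bijectively to solutions.

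**Step 2: skew-symmetric form.** Put $m=2m_0$, $D=2M/m_0$ and $Z_0=\mathbb F^m\times(\mathbb F^m)^D$. For a tuple $\sigma=(\sigma_1,\dots,\sigma_D)$ of $m\times m$ matrices, let
$$\mathcal G(\sigma)=\{(\mathsf x,\sigma_1\mathsf x,\dots,\sigma_D\mathsf x):\mathsf x\in\mathbb F^m\}\subseteq Z_0 .$$
Let $\beta_0$ act on $(\mathsf x,\mathsf y_1,\dots,\mathsf y_D)$ by setting to zero the second half of $\mathsf x$ and the first half of each $\mathsf y_i$. Identify its range with $\mathbb F^{m_0}\times\mathbb F^{2M}$.

If the $\sigma_i$ are skew-symmetric, then $\mathcal G(\sigma)$ is closed under $\beta_0$ exactly when
$$\sigma_i=\begin{pmatrix}0&-\tau_i^T\\ \tau_i&0\end{pmatrix}\quad\text{for all }i.$$
In that case $\beta_0(\mathcal G(\sigma))=\mathcal G(\sigma)\cap\operatorname{range}\beta_0$ is the graph of the matrix $\tau$ obtained by stacking the $\tau_i$.

Let $\mathcal B$ consist of the identity, $\beta_0$, and the maps (a)–(c) applied after $\beta_0$. Each is a homogeneous polynomial map of degree at most $2$. The skew-symmetric tuples $\sigma$ for which $\mathcal G(\sigma)$ is closed under $\mathcal B$ correspond bijectively to the solutions of (4.2).

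**Step 3: the cone.** Put $R=2D$ and $\Delta=mp^{m+1}+2$. By Lemma 2.4, choose an $R\times D$ matrix $(c_{ji})$ whose columns form a basis of a code of distance at least $\Delta$. For $1\le j\le R$, let $Z_j=\mathbb F^m\times\mathbb F^m$, with the nondegenerate symmetric form
$$[(\mathsf x,\mathsf y),(\mathsf x',\mathsf y')]=\mathsf x^T\mathsf y'+\mathsf x'^T\mathsf y .$$
Define $\pi_j:Z_0\to Z_j$ by $\pi_j(\mathsf x,\mathsf y_1,\dots,\mathsf y_D)=(\mathsf x,\sum_ic_{ji}\mathsf y_i)$. Let $\Omega$ be the set of $(z_0,\dots,z_R)$ such that, for every $j\ge1$,

* (i) $[z_j,z_j]=0$;
* (ii) $[\pi_j\beta(z_0),z_j]=0$ for all $\beta\in\mathcal B$;
* (iii) $z_j$ is not of the form $(0,\mathsf y)$ with $\mathsf y\ne0$.

By homogeneity, $\Omega$ is a cone. Let $\mathbb F^d$ collect the $\mathsf x$-coordinates of all blocks, so that $d=m(R+1)$. Since $\dim Z=m+5mD=m+20M$, properties 1 and 2 hold.

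Assume now that the solution is unique, and let $\sigma^*$ be its tuple. Put
$$\Lambda=\mathcal G(\sigma^*)\times\prod_{j\ge1}\pi_j\mathcal G(\sigma^*).$$
Each $\pi_j\mathcal G(\sigma^*)$ is the graph of a skew-symmetric matrix, so the form vanishes on it. Hence $\Lambda\subseteq\Omega$, and $\Lambda$ is a graph of the required kind.

**Step 4: no other subspace is dense in $\Omega$.** Let $H=\prod_jH_j$ have dimension $d$, with $|H\cap\Omega|>3p^{d-1}$. By Lemma 2.3, (i) and (ii) hold on all of $H$. By polarization, the form vanishes on $H_j$ for $j\ge1$. Thus $\dim H_j=m-\epsilon_j$ with $\epsilon_j\ge0$, and $\dim H_0=m+\sum_j\epsilon_j$.

For $j\ge1$, let $v_j=\dim(H_j\cap\{\mathsf x=0\})$. If $v_j>0$, a uniform point of $H_j$ violates (iii) with probability at least $p^{-m}$. These events are independent, because $H$ is a product. If there are $n_1$ such indices, then $3/p<(1-p^{-m})^{n_1}$, so $n_1\le p^{m+1}$. Therefore
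$$\sum_jv_j\le mp^{m+1}=\Delta-2.$$

Let $V=H_0\cap\{\mathsf x=0\}$. Then $\dim V\ge\sum_j\epsilon_j$. For $(0,\mathsf y_1,\dots,\mathsf y_D)\in V$, condition (ii) with $\beta=\operatorname{id}$ makes $\sum_ic_{ji}\mathsf y_i$ orthogonal to the $\mathsf x$-projection of $H_j$. This vector thus lies in a fixed subspace of dimension $\epsilon_j+v_j$. For a nonzero element of $V$, it is nonzero for at least $\Delta$ indices $j$.

Choosing bases of these subspaces turns $V$ into a linear code of length $\sum_j(\epsilon_j+v_j)$ and distance at least $\Delta$. If $V\ne0$, Lemma 2.4 gives $\dim V\le\sum_j\epsilon_j-1$, a contradiction. So $V=0$, all $\epsilon_j$ vanish, and $H_0=\mathcal G(\sigma)$ for some tuple $\sigma$.

For $j\ge1$, the space $H_j$ now equals its orthogonal complement under the form. Condition (ii) gives $\pi_j\beta(H_0)\subseteq H_j$ for all $\beta\in\mathcal B$. Taking $\beta=\operatorname{id}$ and comparing dimensions, we find that $H_j=\pi_jH_0$. This is the graph of $\sum_ic_{ji}\sigma_i$, which must therefore be skew-symmetric. Since $(c_{ji})$ has full column rank, every $\sigma_i$ is skew-symmetric.

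Finally, let $z_0\in H_0$ and write $\beta(z_0)=(\mathsf x,\mathsf y_1,\dots,\mathsf y_D)$. Then $\sum_ic_{ji}(\mathsf y_i-\sigma_i\mathsf x)=0$ for every $j$, so $\beta(z_0)\in H_0$. Step 2 gives $\sigma=\sigma^*$, and hence $H=\Lambda$. ∎

We now prove the theorem. Fix $\Gamma=\lceil3/\mu\rceil+1$ and a prime $p\ge\max\{5,p_1(\Gamma)\}$. Let $Q$ be the power of two with
$$\tfrac12\sqrt{3/\mu}<Q\le\sqrt{3/\mu}.$$
Then $Q\ge32$. None of these numbers depends on $r$.

Take $Z$ and $\Omega$ from Lemma 4.3, and let $K_0$ be the space of invariant functions supported in $\Omega$. The construction below does not use $\Lambda$. For its analysis, assume that the Boolean solution is unique, and put $f^*=p^{-d/2}\mathbf 1_\Lambda$, a unit vector in $K_0$.

**Hashing matrices.** Label the points of $\mathbb F^{d'}$ by distinct elements of $\mathbb F_2^l$, where $l=\lceil d'\log_2p\rceil$. For $q\in\{2,Q\}$, define
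$$(\mathcal H_qf)(\mathsf x,\phi,c)=\sum_{\mathsf y\in\mathbb F^{d'}}f(\mathsf x,\mathsf y)\big(q\,\mathbf 1[\phi(\mathsf y)=c]-1\big).$$
Here $\mathsf x\in\mathbb F^d$, $c\in\mathbb F_2^{\log_2q}$, and $\phi$ ranges over all linear maps $\mathbb F_2^l\to\mathbb F_2^{\log_2q}$. The number of rows is $N_q=p^dq^{l+1}$. We have
$$\sum_c\big(q\mathbf 1[\phi(\mathsf y)=c]-1\big)\big(q\mathbf 1[\phi(\mathsf y')=c]-1\big)=q^2\mathbf 1[\phi(\mathsf y)=\phi(\mathsf y')]-q .$$
For $\mathsf y\ne\mathsf y'$, this averages to zero over $\phi$. So the columns of $\mathcal H_q$ are orthogonal and have equal norms. Since $\Lambda$ is a graph, $\mathcal H_q\mathbf 1_\Lambda$ equals $q-1$ on exactly a fraction $1/q$ of its coordinates, and $-1$ on the others.

**The instance.** Let $\kappa$ be a common denominator of $\mu$ and $\nu$. Put $k=3\kappa N_2N_Q|Z|$ and $u=\mu k/3$. Form four matrices by repeating all rows of a given matrix equally often:

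* $J_1$ from $\mathcal H_2$, with $(1-\mu)k$ rows in total;
* $J_2$ from $\mathcal H_Q$, with $Qu$ rows in total;
* $J_3$ from the identity, with each row repeated $u/p^d$ times;
* $J_4$ from $\mathcal F$, with each row repeated $u/p^{d'}$ times.

Each is rational and is a multiple of an isometry on $K_0$. Multiply them by positive rationals so that
$$\|J_if\|_2^2=\gamma_i\|f\|_2^2\quad(f\in K_0),\qquad1\le\gamma_i\le1.1 .$$
Put $Jf=(J_1f,J_2f,J_3f,J_4f,0)$, where the fifth block has $2k$ coordinates. Let $A$ be the orthogonal projection onto $(JK_0)^\perp$. Let $\widetilde T$ consist of the first block and $\nu k$ coordinates of the fifth.

Write $v=Jf^*=(v_1,v_2,v_3,v_4,0)$. This kernel vector has the following structure.

* Every entry of $v_1$ has square $\gamma_1/((1-\mu)k)\ge1/k$.
* The block $v_2$ has $u$ entries equal to $(Q-1)\varrho$, and its other entries equal $-\varrho$. Here $\varrho>0$ is a known rational, and $\varrho^2=\gamma_2/(Q(Q-1)u)\ge1/k$.
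* Each of $v_3$ and $v_4$ has exactly $u$ nonzero entries.

Let $x^0$ equal $\varrho$ on the second block and zero elsewhere, and put $y=Ax^0$. The rational data $(A,\widetilde T,k,y)$ can be computed from $\Omega$ in time $|Z|^{O(1)}$, with an exponent independent of $r$.

The vector $x=x^0+v$ satisfies $Ax=y$. It has exactly $(1-\mu)k$ nonzero entries in $\widetilde T$ and $3u=\mu k$ outside it, so $x\in\Sigma$. Since $x^0\perp v$,
$$\|x\|_2^2\le4.4+\frac{1.1}{Q-1}<4.5 .$$

**The restricted isometry constant.** Let $|T|\le k$. Write a nonzero kernel vector as $h=J(cf^*+g)$, with $c\in\mathbb R$, $g\in K_0$ and $g\perp f^*$. Let $\eta_1$ be the norm of $h_{T^c}$ on blocks 1 and 2, and let $\eta_2$ be its norm on blocks 3 and 4.

In each of blocks 3 and 4, delete $T$ and the support of $v$. This removes at most $k+u\le\Gamma u$ coordinates per block, and $h=Jg$ on the remaining ones. In block 3, the $\Gamma u$ largest entries of $J_3g$ are the copies of the $\Gamma p^d$ largest entries of $g$. In block 4, the same holds with $\widehat g$ and $\Gamma p^{d'}$. Lemma 4.2 therefore gives
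$$\eta_2^2\ge0.9\,\|g\|_2^2.\tag{4.3}$$

At least $Qu-\mu k$ coordinates of blocks 1 and 2 lie outside $T$. On them, $v$ has squared norm at least
$$\mu\Big(\frac Q3-1\Big)\ge\frac{\sqrt\mu}{2\sqrt3}-\mu\ge\frac{\sqrt\mu}4,$$
because $\sqrt\mu\le1/32$. The triangle inequality, (4.3) and the Cauchy–Schwarz inequality now give
$$\frac{\sqrt\mu}4c^2\le\big(\eta_1+\sqrt{2.2}\,\|g\|_2\big)^2\le\Big(1+\frac{2.2}{0.9}\Big)(\eta_1^2+\eta_2^2)\le3.45\,\|h_{T^c}\|_2^2 .$$
By (4.3), also $\frac{\sqrt\mu}4\|g\|_2^2\le0.01\,\|h_{T^c}\|_2^2$. Since $\|h\|_2^2\le4.4\,(c^2+\|g\|_2^2)$, we conclude that
$$\|h_{T^c}\|_2^2\ge\frac{\sqrt\mu}{61}\|h\|_2^2 .$$

For a unit vector $x'$ supported in $T$, it follows that
$$1\ge\|Ax'\|_2^2=1-\max_{h\in JK_0,\ \|h\|_2=1}\langle h,x'\rangle^2\ge\frac{\sqrt\mu}{61}.$$
This proves (3.4).

**Reading off the solution.** Suppose $\|\widehat x-x\|_2\le\|x\|_2/10$. Apply $\gamma_3^{-1}J_3^T$ to the third block of $\widehat x$. The result $\widetilde f$ satisfies $\|\widetilde f-f^*\|_2^2\le0.045$. Hence the set $S=\{z:\widetilde f(z)\ge p^{-d/2}/2\}$ has $|S\triangle\Lambda|\le0.18\,p^d$.

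For every $z$, the number $|S\cap(S+z)|$ then differs from $|\Lambda\cap(\Lambda+z)|$ by at most $0.36\,p^d$. So
$$\Lambda=\{z:|S\cap(S+z)|>p^d/2\}.$$
Thus $\widehat x$ yields $\Lambda$, and with it the Boolean solution, in polynomial time.

**Deciding satisfiability.** Suppose that an algorithm as in the theorem exists. Given a 3-CNF formula, replace each clause with literals $\ell_1,\ell_2,\ell_3$ by the equation $\ell_1+\ell_2+\ell_3=1+s+s'$, with two new Boolean unknowns $s,s'$. As $p\ge5$, this equation holds modulo $p$ exactly when it holds over the integers. The total number $t$ of unknowns is at most five times the number of clauses.

We isolate a solution as Valiant and Vazirani do [23]. Suppose there are $n_0\ge1$ Boolean solutions. For some $j\le t+1$, the number $\psi=n_0p^{-j}$ lies in $(1/(2p),1/2]$. Add $j$ independent uniformly random affine equations. By pairwise independence, exactly one solution survives with probability at least $\psi-\psi^2\ge1/(4p)$.

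For each $j\le t+1$, perform $O(p)$ independent trials. In each trial, row-reduce the system and discard it if it is inconsistent. Otherwise build the instance above, run the algorithm for its polynomial time bound, extract an assignment and check it against the formula.

This procedure never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $2/3$. Its running time is
$$|Z|^{O(1)}=2^{O(t/r)+O_r(1)},$$
where the constant in $O(t/r)$ depends on $\mu$, $\nu$ and the algorithm, but not on $r$. Taking $r$ large contradicts randomized ETH. ∎

### Proof of Theorem 3.3

The difference of two members of $\Sigma$ has at most $|\widetilde T|+2\mu k=L$ nonzero entries, and $k<L\le2k$. Suppose that $Ah=0$ for a unit vector $h$ supported in a set $P$ of size $L$. Put
$$\Theta=-\frac1{L-1}\sum_{i\ne i'}\langle a_i,a_{i'}\rangle h_ih_{i'} .$$
For a uniformly random $j$-element subset $I$ of $P$,
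$$\mathbb E\|Ah_I\|_2^2=-\mathbb E\langle Ah_I,Ah_{P\setminus I}\rangle=\frac{j(L-j)}L\,\Theta .$$

For $j=k$, the left side is at least $(1-\delta_k)k/L$. Hence $1-\delta_k\le(L-k)\Theta$.

For $j=\lfloor L/2\rfloor$, both $h_I$ and $h_{P\setminus I}$ are $k$-sparse. By the Cauchy–Schwarz inequality, the middle term is at most $\theta_{k,k}\sqrt{j(L-j)}/L$. Hence $\Theta\le\theta_{k,k}/\sqrt{\lfloor L^2/4\rfloor}$. Together these bounds give $\delta_k+C_k\theta_{k,k}\ge1$, which proves the first assertion.

For the second, we use a projection of the kind employed in [5, 9]. Take $P\supseteq\widetilde T$ with $|P|=L$, and let $A=I-L^{-1}\mathbf 1_P\mathbf 1_P^T$. Then
$$\delta_k=\frac kL,\qquad\theta_{k,k}=\frac{\sqrt{\lfloor L^2/4\rfloor}}L,$$
so $\delta_k+C_k\theta_{k,k}=1$.

Choose disjoint sets $P_1,P_2\subseteq P$, each with $\nu k$ indices in $\widetilde T$ and $\mu k$ outside it. This is possible because $\nu\le1-\mu$. Let $P_0=P\setminus(P_1\cup P_2)$. The vectors $\mathbf 1_{P_1}+\frac12\mathbf 1_{P_0}$ and $-\mathbf 1_{P_2}-\frac12\mathbf 1_{P_0}$ belong to $\Sigma$, and their difference $\mathbf 1_P$ lies in the kernel of $A$. ∎

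### Proof of Corollary 3.1

(1) This follows from Theorem 3.3, since $C_k\to2(\mu+\nu)/(1+\mu+\nu)$. The example there is rational, so it also gives $C_{\rm poly}\ge C_{\rm all}\ge\mu+\nu$.

(2) If $\sqrt\mu+\nu\ge1/6$, use Theorem 2.1. Otherwise Theorem 3.1 applies with $\zeta\le\sqrt\mu+\nu<1/6$, and $5\zeta/(1-\zeta)\le6(\sqrt\mu+\nu)$.

(3) If $\mu\le2^{-10}$, Theorem 3.2 and (3.5) give $C_{\rm poly}\ge\sqrt\mu/32$. If $\mu>2^{-10}$, the same bound follows from $C_{\rm poly}\ge\mu$. In both cases $C_{\rm poly}\ge\nu$ as well, so $\sqrt\mu+\nu\le33\,C_{\rm poly}$. ∎

## References

[1] A. S. Bandeira, K. Scheinberg, L. N. Vicente, On partial sparse recovery, arXiv:1304.2809.

[2] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, STOC 2012.

[3] V. Bhattiprolu, Inapproximability of $\ell_1\to\ell_2$ subspace distortion, arXiv:2611.22531.

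[4] V. Bhattiprolu, V. Guruswami, E. Lee, X. Ren, Inapproximability of finding sparse vectors in codes, subspaces, and lattices, arXiv:2410.02636.

[5] T. T. Cai, A. Zhang, Compressed sensing and affine rank minimization under restricted isometry, IEEE Trans. Signal Process. 61 (2013).

[6] T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014).

[7] E. J. Candès, T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005).

[8] E. J. Candès, T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, Ann. Statist. 35 (2007).

[9] W. Chen, Y. Li, Recovery of signals under the condition on RIC and ROC via prior support information, arXiv:1603.03465.

[10] D. L. Donoho, P. B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989).

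[11] M. P. Friedlander, H. Mansour, R. Saab, Ö. Yılmaz, Recovering compressively sampled signals using partial support information, IEEE Trans. Inform. Theory 58 (2012).

[12] H. Ge, W. Chen, M. K. Ng, On recovery of sparse signals with prior support information via weighted $\ell_p$-minimization, IEEE Trans. Inform. Theory 67 (2021).

[13] W. T. Gowers, A new proof of Szemerédi's theorem for arithmetic progressions of length four, Geom. Funct. Anal. 8 (1998).

[14] A. Gupte, N. Vafa, V. Vaikuntanathan, Sparse linear regression and lattice problems, arXiv:2402.14645.

[15] V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu, Parameterized inapproximability hypothesis under ETH, arXiv:2311.16587.

[16] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001).

[17] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, COLT 2024.

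[18] H. Lin, V. Mirrokni, D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

[19] F. J. MacWilliams, N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[20] B. K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995).

[21] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, J. ACM 27 (1980).

[22] T. Tao, V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[23] L. G. Valiant, V. V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986).

[24] N. Vaswani, W. Lu, Modified-CS: modifying compressive sensing for problems with partially known support, IEEE Trans. Signal Process. 58 (2010).

[25] Y. Zhang, M. J. Wainwright, M. I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, arXiv:1402.1918.
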